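# On the logical strength of a closedness theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ujvári combined two of Rockafellar's closedness theorems into one, and proved it both with and without the Bolzano–Weierstrass theorem. We determine which axioms it needs. Let closed convex sets be given by sequences of linear inequalities, in arbitrary finite dimension. Then, over the base system RCA₀ of reverse mathematics, the theorem is equivalent to a disjunction: *weak König's lemma holds or Σ⁰₂ induction holds*. Thus compactness suffices, induction on the dimension suffices, and one of the two is necessary, although each fixed dimension is provable in RCA₀. The same disjunction is equivalent to the finite-dimensional Hahn–Banach theorem, to polyhedral separation, and to the existence of Lagrange multipliers under Slater's condition. For sets given as closed convex hulls of bounded sequences, closedness of projections is equivalent to the Bolzano–Weierstrass theorem, already in the plane.

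**Keywords:** closedness theorems, separation theorems, duality in convex programming, reverse mathematics

## 1 Introduction

Take rational intervals $[0,1]\supseteq[l_0,r_0]\supseteq[l_1,r_1]\supseteq\dots$, and form the compact convex set

$$C_0:=\{(t,x)\in[0,1]^2:\ l_s-2^st\le x\le r_s+2^st\ \ (s=0,1,\dots)\}.$$

Its projection to the $t$-axis contains every $2^{-k}$. It contains $0$ exactly when the intervals have a common point. Such a point can be obtained by compactness. It can also be obtained by distinguishing two cases: either the intervals share a rational number, or they shrink to a point which we can compute. The second argument needs no compactness, but with boxes in place of intervals it makes one decision for each coordinate.

A similar pair of arguments appears in [12]. The theorem below is proved there by the Bolzano–Weierstrass theorem, and a second proof, which avoids that theorem, is sketched. The second proof rests on a separation theorem obtained by induction on the dimension. We write $\operatorname{rec}C$ for the recession cone of $C$, $\operatorname{bar}C$ for the cone of linear functions bounded below on $C$, and ri for relative interior.

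**Theorem 1.1** ([12, Theorem 1.3]). *Let $A$ be a real $m\times n$ matrix, $P\subseteq\mathbb R^m$ a nonempty polyhedron, and $C\subseteq\mathbb R^n$ a nonempty closed convex set. Consider the statements*

*a) $(A^T\operatorname{bar}P)\cap\operatorname{ri}(\operatorname{bar}C)\ne\emptyset$;*

*b) $A^{-1}(-\operatorname{rec}P)\cap\operatorname{rec}C\subseteq-\operatorname{rec}C$;*

*c) $AC+P$ is closed, and $\operatorname{rec}(AC+P)=A\operatorname{rec}C+\operatorname{rec}P$.*

*Then a) and b) are equivalent, and they imply c).*

The cases $P=\{0\}$ and $A=E$ (the identity matrix) go back to [9, Theorems 9.1 and 20.3]. A proof can avoid quoting a theorem and still use something just as strong. So we ask: *can the Bolzano–Weierstrass theorem really be dispensed with, and what must take its place?*

Reverse mathematics makes this question precise; our reference is [10]. The base system RCA₀ allows computable constructions and induction for $\Sigma^0_1$ formulas. Over it, the Bolzano–Weierstrass theorem is equivalent to arithmetical comprehension, ACA₀ [10, III.2.2]. The Heine–Borel theorem for $[0,1]$ is equivalent to the weaker axiom WKL, weak König's lemma [10, IV.1.2]. We denote induction for $\Sigma^0_2$ formulas by $\mathrm I\Sigma^0_2$. It is equivalent to $\forall n\,S(n)$ [10, II.3.13], where $S(n)$ says:

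> For every set $X$, the finite set $\{j: 1\le j\le n,\ \exists u\,\forall v\ (j,u,v)\in X\}$ exists.

RCA₀ proves $S(0)$ and, by distinguishing two cases, $S(n)\to S(n+1)$.

We use the following conventions.

- A *closed convex set* is given as $C=\{x: a_i^Tx\ge\beta_i\ (i\in\mathbb N)\}$, with a sequence of real data. A *polyhedron* is given by finitely many such inequalities.
- A *convex body* is a bounded closed convex set $C$ with interior points, given together with rational polytopes $C_k\subseteq C$ such that each point of $C$ is within $2^{-k}$ of $C_k$.
- The set $AC+P$ is *closed* if it contains the limit of every convergent sequence $Ax_k+z_k$ with $x_k\in C$, $z_k\in P$.
- A point $u$ of a convex set $D$ is in $\operatorname{ri}D$ if for each $v\in D$ there is $\varepsilon>0$ with $u+\varepsilon(u-v)\in D$ (see [9, Theorem 6.4]).

Our main result is the following.

**Theorem 1.2.** *RCA₀ proves that, for every $n\ge1$, these statements are equivalent:*

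*(i) WKL holds or $S(n)$ holds;*

*(ii) Theorem 1.1 holds for all $C\subseteq\mathbb R^n$ and all $m$, $A$, $P$;*

*(iii) the projection of every convex body in $\mathbb R^n$ to the first axis is closed;*

*(iv) the sum of a cube and a convex body in $\mathbb R^n$ is always closed;*

*(v) if $R,K\subseteq\mathbb R^n$ are convex cones, generated by a finite set and by a sequence respectively, and $R\cap\operatorname{ri}K=\emptyset$, then some $z\notin K^\perp$ satisfies $z^TR\le0\le z^TK$.*

Statements (iv) and (v) are forms of the two tools behind the second proof in [12].

**Corollary 1.3.** *Over RCA₀, each of (ii)–(v), asserted for all $n$, is equivalent to $\mathrm{WKL}\vee\mathrm I\Sigma^0_2$. It implies neither disjunct, and it is not provable in RCA₀, even with $\Sigma^0_2$ bounding added. For each fixed $n$, RCA₀ proves (ii)–(v).*

The first and last assertions are immediate from Theorem 1.2. The computable sets form a model of $\mathrm I\Sigma^0_2$ in which WKL fails. By Harrington's conservation theorem [10, §IX.2], WKL does not imply $\mathrm I\Sigma^0_2$. Finally, take a model of arithmetic with $\Sigma_2$ bounding but without $\Sigma_2$ induction [4, Chapter IV]. Its $\Delta_1$-definable sets satisfy RCA₀ and $\Sigma^0_2$ bounding, and neither disjunct.

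The closest earlier results are of three kinds.

*Infinite dimension.* For separable Banach spaces, the Hahn–Banach theorem [2] and the separation theorem for open convex sets [5] are equivalent to WKL.

*Computable solutions.* In finite dimension no such equivalence is possible. Computable Hahn–Banach extensions exist [8], and a nonempty convex set with computably enumerable open complement has a computable point [7]. Step 2 in §3 adapts the idea of the latter result. Le Roux and Pauly [6] showed that finding such a point uniformly becomes harder with the dimension, and that it subsumes choice from finite sets. Simpson and Yokoyama [11] showed that choice from finite closed sets of bounded size follows from WKL and from $\mathrm I\Sigma^0_2$, but not from RCA₀. These results suggest that convex sets need something beyond RCA₀, without determining what.

*The disjunction.* Friedman, Simpson and Yu [3] proved that $\mathrm{WKL}\vee\mathrm I\Sigma^0_2$ is equivalent to the existence of all iterates of continuous maps of an interval. Belanger [1] found it again in model theory. Our reversal shares their strategy of assuming that WKL fails and extracting induction. We know of no earlier occurrence of this disjunction in convex analysis.

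In §2 we prepare the elimination and separation results. In §3 we prove Theorem 1.2, and examine how it depends on convexity and on the description of the sets. In §4 we turn to duality.

## 2 Elimination and separation

From now on we argue in RCA₀. We use $\Sigma^0_1$ and $\Pi^0_1$ induction, $\Sigma^0_1$ bounding, and *bounded $\Sigma^0_1$ comprehension*: the elements of a finite set which have a given $\Sigma^0_1$ property form a finite set [10, §II.3]. Strict inequalities between reals are $\Sigma^0_1$, and weak ones are $\Pi^0_1$. The norm $\|\cdot\|$ is the maximum norm.

Signs of real numbers are not decidable, so we first check that Fourier–Motzkin elimination is available for systems of arbitrary size.

**Lemma 2.1.** *For every real matrix $M$ there are a real matrix $U\ge0$ with $UM=0$ and a number $H$ with the following property. If $Uv\le0$, then $Mx\ge v$ has a solution with $\|x\|\le H\|v\|$.*

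Conversely, solvability of $Mx\ge v$ clearly implies $Uv\le0$.

*Proof.* Let $M$ have $n$ columns. Run the elimination on a matrix of indeterminates, without division. To eliminate $x_j$, declare a sign for each of its coefficients. Keep the rows with coefficient declared zero. For each pair of rows with coefficients declared $\pi>0>\nu$, add $-\nu$ times the first to $\pi$ times the second.

All possible runs together produce finitely many integer polynomials. By bounded $\Sigma^0_1$ comprehension, the table of their signs at $M$ exists. The run following this table gives systems $U_jMx\ge U_jv$ for $0\le j\le n$. Here $U_0=E$, $U_j\ge0$, and the first $j$ columns of $U_jM$ vanish. Put $U:=U_n$.

Now define $x_n,\dots,x_1$ in turn. Let $x_j$ be the largest lower bound which system $j-1$ imposes on it. If there is no lower bound, take the smallest upper bound, and if there is neither, take $0$. Thus $x$ is a finite expression in $v$, built from fixed linear forms, maxima and minima. Hence $\|x\|\le H\|v\|$ with $H$ independent of $v$.

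The statement that $x$ satisfies system $j$ is $\Pi^0_1$, and it holds for $j=n$. It passes from $j$ to $j-1$, since system $j$ contains the rows without $x_j$ and says that each lower bound is at most each upper bound. By $\Pi^0_1$ induction it holds for $j=0$. □

Applying the lemma to $Mx\ge0$, $-c^Tx\ge1$ gives the Farkas lemma: if $Mx\ge0$ implies $c^Tx\ge0$, then $c=M^T\lambda$ with $\lambda\ge0$. For rational data the procedure is primitive recursive. So feasibility is decidable, and optimal values and rational optimal solutions can be computed.

Every sequence $(a_i)$ in $\mathbb R^n$ has a *spanning index*, that is, an $s_0$ such that all $a_i$ are linear combinations of $a_0,\dots,a_{s_0}$. Indeed, having a nonzero minor of order $k$ is a $\Sigma^0_1$ property. Take the largest such $k$ and use Cramer's rule.

All our uses of axioms beyond RCA₀ in Theorem 1.2 go through one principle.

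> $\mathrm{NP}(n)$: Every decreasing sequence of nonempty rational polytopes in $\mathbb R^n$ has a common point.

**Lemma 2.2.** *Assume $\mathrm{NP}(n)$. Let $g_i^Tx\ge\gamma_i$ $(i\in\mathbb N)$ be real inequalities in $\mathbb R^n$, and let $\rho\in\mathbb N$. Suppose that for each $s$ some $x$ with $\|x\|\le\rho$ satisfies $g_i^Tx\ge\gamma_i-2^{-s}$ for $i\le s$. Then the whole system has an exact solution with $\|x\|\le\rho$. Moreover, the existence of such a solution is a $\Pi^0_1$ property of the data.*

*Proof.* Compute rational $g_{ik},\gamma_{ik}$ with $\rho\|g_{ik}-g_i\|_1+|\gamma_{ik}-\gamma_i|\le2^{-k}$, and put

$$Q_s:=\{x:\ \|x\|\le\rho,\ \ g_{ik}^Tx\ge\gamma_{ik}-2^{1-k}\ \ (i,k\le s)\}.$$

These polytopes decrease, and by hypothesis they are nonempty. A common point satisfies $g_i^Tx\ge\gamma_i-3\cdot2^{-k}$ for all $i,k$, so it is a solution. Conversely, a solution lies in every $Q_s$. Thus solvability is equivalent to the $\Pi^0_1$ statement that all $Q_s$ are nonempty. □

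**Theorem 2.1.** *Assume $\mathrm{NP}(n)$. Let $(a_i)$ be a sequence in $\mathbb R^n$ with spanning index $s_0$, and let $G$ be a real matrix with $n$ columns. Then at least one of the following holds:*

*a) some $z$ satisfies $Gz\le0$ and $a_i^Tz\ge0$ for all $i$, with $a_i^Tz>0$ for some $i$;*

*b) there are $s\ge s_0$, $\mu\ge0$ and $\lambda\ge0$ such that*

$$G^T\mu=\sum_{i\le s}\lambda_ia_i,\qquad \lambda_i\ge1\ \ (i\le s_0).\tag{1}$$

*Proof.* Put $w:=a_0+\dots+a_{s_0}$. For $s\ge s_0$ consider the system

$$Gz\le0,\qquad w^Tz=1,\qquad a_i^Tz\ge0\ \ (i\le s).\tag{2}$$

If (2) is unsolvable for some $s$, then $-w^Tz\ge0$ follows from its homogeneous inequalities. The Farkas lemma gives b).

Suppose that (2) is solvable for every $s$. A solution $z$ has $0\le a_i^Tz\le1$ for $i\le s_0$. Apply Lemma 2.1 to the system

$$Gz'\le0,\qquad a_i^Tz'=a_i^Tz\ \ (i\le s_0).$$

Its matrix does not depend on $s$, so it has a solution $z'$ bounded independently of $s$. By the choice of $s_0$ we have $a_i^Tz'=a_i^Tz$ for all $i$, and $z'$ also solves (2). Lemma 2.2 now gives one vector solving (2) for all $s$. This is a). □

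We will use the following observation twice. Let $D$ be a convex cone which contains all the $a_i$ and lies in their span. Then the vector $u$ in (1) belongs to $\operatorname{ri}D$. Indeed, each $v\in D$ is a combination of $a_0,\dots,a_{s_0}$, so $u+\varepsilon(u-v)$ is a nonnegative combination of the $a_i$ for small $\varepsilon$.

## 3 Proof of the main theorem

The proof of Theorem 1.2 has six steps. Steps 1 and 2 derive $\mathrm{NP}(n)$ from either half of (i). In both, $Q_0\supseteq Q_1\supseteq\dots$ are nonempty rational polytopes in $[-\rho,\rho]^n$.

**1.** Assume WKL. If the $Q_s$ have no common point, their complements form an open cover of the cube. A finite subcover exists by [10, IV.1.5]. Then some $Q_s$ is empty, a contradiction.

**2.** Assume $S(n)$. For $I\subseteq\{1,\dots,n\}$ and $q\in\mathbb Q^I$, call $(I,q)$ *admissible* if all the slices

$$Q_s':=\{x\in Q_s:\ x_j=q_j\ (j\in I)\}$$

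are nonempty. This is a $\Pi^0_1$ property, and the empty pair has it. The existence of an admissible pair with $|I|=k$ is $\Sigma^0_2$. By $S(n)$ we can fix an admissible pair with $|I|$ as large as possible.

For $j\notin I$, the ranges of $x_j$ on the $Q'_s$ are decreasing rational intervals, which we can compute. They share no rational number, since otherwise we could add $j$ to $I$.

Given $k$, each multiple of $2^{-k}$ in $[-\rho,\rho]$ is therefore eventually excluded from each of these ranges. By $\Sigma^0_1$ bounding, a single $s$ excludes them all. Then $Q'_s$ has diameter less than $2^{-k}$.

We can thus search for indices $s(0)<s(1)<\dots$ with $\operatorname{diam}Q'_{s(k)}<2^{-k}$, and compute rational points $x^k\in Q'_{s(k)}$. These form a Cauchy sequence with a known rate. Its limit lies in every $Q_s$.

In Steps 3 and 4 we assume $\mathrm{NP}(n)$ and prove (ii) and (v).

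**3.** For (v), let the $a_i$ generate $K$ and let the rows of $G$ generate $R$. The vector in (1) would lie in $R\cap\operatorname{ri}K$. So case a) of Theorem 2.1 holds, as required.

For (ii), write

$$C=\{x:a_i^Tx\ge\beta_i\ (i\in\mathbb N)\},\qquad P=\{z:Bz\ge d\},\qquad G:=BA.$$

The recession cones are given by the corresponding homogeneous systems. Hence statement b) of Theorem 1.1 says exactly that case a) of Theorem 2.1 fails.

Suppose that b) holds. Then we have (1), and we denote its value by $u$. We have $u=A^T(B^T\mu)$ with $B^T\mu\in\operatorname{bar}P$. The cone $\operatorname{bar}C$ contains the $a_i$. Each of its elements vanishes on $\{z:a_i^Tz=0\ (i\le s_0)\}$, and so lies in the span of the $a_i$. Thus $u\in\operatorname{ri}(\operatorname{bar}C)$, which proves a).

Conversely, let $u=A^Tp\in\operatorname{ri}(\operatorname{bar}C)$ with $p\in\operatorname{bar}P$. Let $z\in\operatorname{rec}C$ and $-Az\in\operatorname{rec}P$. Then $u^Tz\le0$. For each $i$ we have $u+a_i\in\operatorname{bar}C$, so $u-\varepsilon a_i\in\operatorname{bar}C$ for some $\varepsilon>0$. Therefore

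$$0\le(u-\varepsilon a_i)^Tz\le-\varepsilon a_i^Tz.$$

Hence $-z\in\operatorname{rec}C$, which proves b).

**4.** Assume b), and fix (1). We claim that there is a number $\rho$ such that

$$y\in AC+P\ \Longrightarrow\ \exists x'\in C:\quad Gx'\le By-d,\quad\|x'\|\le\rho(1+\|y\|).\tag{3}$$

Let $x\in C$ and $y-Ax\in P$, that is, $Gx\le By-d$. By (1),

$$\sum_{i\le s}\lambda_i(a_i^Tx-\beta_i)\le\mu^T(By-d)-\sum_{i\le s}\lambda_i\beta_i.$$

The terms on the left are nonnegative. So for $i\le s_0$ the numbers $|a_i^Tx|$ are at most a constant times $1+\|y\|$. Apply Lemma 2.1 to

$$a_i^Tx'=a_i^Tx\ \ (i\le s_0),\qquad Gx'\le By-d.$$

Every solution lies in $C$, by the choice of $s_0$, and (3) follows.

Now let $y_k\to y$ with $y_k\in AC+P$. The vectors supplied by (3) are bounded, lie in $C$, and satisfy $Gx\le By-d$ with arbitrarily small error. Lemma 2.2 gives an exact solution in $C$. Thus $y\in AC+P$.

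Next let $v\in\operatorname{rec}(AC+P)$ and $y_0\in AC+P$. Apply (3) to $y_0+kv$ and divide by $k$. We obtain bounded solutions of

$$a_i^Tx\ge\beta_i/k\ \ (i\in\mathbb N),\qquad Gx\le Bv+(By_0-d)/k.$$

Lemma 2.2 gives $x\in\operatorname{rec}C$ with $B(v-Ax)\ge0$. Hence $v\in A\operatorname{rec}C+\operatorname{rec}P$. The opposite inclusion is clear, so c) holds.

This proves (ii). Statements (iii) and (iv) are special cases, because a bounded set satisfies b).

Steps 5 and 6 show that each of (iii)–(v) implies (i). We may assume $n\ge2$, and we put $p:=n-1$.

**5.** Let $J_s=\{x:l_s\le x\le r_s\}$ be decreasing nonempty rational boxes in $[0,1]^p$. We show that each of (iii)–(v) provides a common point. With $\mathbf 1$ the all-ones vector, put

$$C:=\{(t,x)\in[0,1]^{1+p}:\ l_s-2^st\mathbf 1\le x\le r_s+2^st\mathbf 1\ \ (s\in\mathbb N)\}.\tag{4}$$

When $t\ge2^{-k}$, the constraints with $s\ge k$ are redundant. So $C_k:=C\cap\{t\ge2^{-k}\}$ is a rational polytope, and it contains $(2^{-k},l_k)$. If $(t,x)\in C$, then $(\max(t,2^{-k}),x)\in C_k$. Also $C\supseteq[\frac34,1]\times[\frac14,\frac34]^p$. Thus $C$ is a convex body.

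A point $(0,x)$ lies in $C$ exactly when $x$ lies in every $J_s$. Statement (iii) gives such a point at once.

For (iv), take the cube $Q=[0,1]\times[-1,0]^p$. We have $(2^{-k},0)=(2^{-k},l_k)+(0,-l_k)\in C+Q$. Hence $0\in C+Q$, and again $C$ has a point with $t=0$.

For (v), let $R=\{0\}$, and let $K$ be generated by

$$(1,0),\qquad(-l_{sj},e_j),\qquad(r_{sj},-e_j)\qquad(s\in\mathbb N,\ 1\le j\le p).$$

Any finitely many generators have nonnegative inner product with $(1,l_s)$ for large $s$. So $(-1,0)\notin K$, and consequently $0\notin\operatorname{ri}K$. By (v) there is $(\tau,x)\ne0$ with $\tau\ge0$ and $\tau l_s\le x\le\tau r_s$ for all $s$. Then $\tau>0$, and $x/\tau$ is a common point.

**6.** Assume that every sequence of boxes as in Step 5 has a common point, and that WKL fails. We prove $S(p)$, and hence $S(n)$. The idea is to make a $\Sigma^0_2$ statement true exactly when a coordinate of the common point falls into an enumerated open set.

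As WKL fails, $[0,1]$ has a countable open cover with no finite subcover. Let $O_0,O_1,\dots$ enumerate the rational open intervals whose closures lie in a member of this cover. They cover $[0,1]$, but no finitely many of their closures do. So we can compute nondegenerate closed rational intervals $V_s\subseteq[0,1]$ with

$$V_s\cap(O_0\cup\dots\cup O_s)=\emptyset.\tag{5}$$

Let $\varphi(j)$ be the formula $\exists u\,\forall v\ (j,u,v)\in X$. Define $u(j,s)$ as the least $u<s$ such that $(j,u,v)\in X$ for all $v<s$, and as $s$ if there is none. This function is nondecreasing in $s$. If $\varphi(j)$ holds, it is bounded, and hence eventually constant by $\Sigma^0_1$ induction. If $\varphi(j)$ fails, it is unbounded by $\Sigma^0_1$ bounding. Call $s$ a *jump* of $j$ if $u(j,s+1)>u(j,s)$.

For $1\le j\le p$ define increasing rational affine maps $h_{js}:\mathbb R\to\mathbb R$ as follows. The map $h_{j0}$ is the identity. If $s$ is not a jump of $j$, then $h_{j,s+1}=h_{js}$. If $s$ is a jump, then $h_{j,s+1}$ maps $[0,1]$ onto $h_{js}(V_s)$.

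The boxes $J_s:=\prod_jh_{js}([0,1])$ decrease. Let $x$ be a common point. We claim that

$$\varphi(j)\iff\exists s\ \exists k\le s:\ x_j\in h_{js}(O_k).\tag{6}$$

Suppose $\varphi(j)$ holds. Then $h_{js}$ equals a fixed map $h$ for all large $s$. The point $h^{-1}(x_j)\in[0,1]$ lies in some $O_k$, so the right side of (6) holds.

Suppose $\varphi(j)$ fails, and let $k\le s$. Let $t$ be the first jump of $j$ with $t\ge s$. Then $h_{jt}=h_{js}$, and so

$$x_j\in h_{j,t+1}([0,1])=h_{js}(V_t).$$

By (5) this interval is disjoint from $h_{js}(O_k)$. This proves (6).

The right side of (6) is $\Sigma^0_1$ in the parameter $x$. Bounded $\Sigma^0_1$ comprehension therefore yields the set required by $S(p)$. □

We continue with further closedness theorems. The reversal above used only convex bodies, which come with polyhedral approximations of known accuracy. The closedness conclusion also survives when we are told much less. In [10], a closed set is given by a sequence of open balls exhausting its complement. We call such a set *negatively described*. Its convexity is then merely a hypothesis about its points.

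**Theorem 3.1.** *Over RCA₀, the following is equivalent to $\mathrm{WKL}\vee\mathrm I\Sigma^0_2$: in all dimensions, for every negatively described nonempty convex set $C$, condition b) of Theorem 1.1 implies that $AC+P$ is closed.*

*Proof.* Sets given by inequalities can be negatively described, so the statement implies the disjunction.

For the converse, let $x_k\in C$, $z_k\in P$ and $Ax_k+z_k\to y$. As with spanning indices, choose a maximal affinely independent subfamily of the $x_k$. Parametrize its affine hull as $x^0+W\xi$, in such a way that

$$C':=\{\xi:x^0+W\xi\in C\}$$

contains the unit cube $\{\|\xi\|\le1\}$. A closed convex set containing a ray contains the parallel ray from each of its points. Hence b) passes to $AW$ and $C'$. By Theorem 1.2 it suffices to describe $C'$ by a sequence of inequalities. We write $C$ for $C'$.

For $k\in\mathbb N$ put $\delta:=2^{-k}$, and let $\Gamma_k$ be the grid of mesh $\delta$ in the unit cube. Call a rational vector $a$ *$k$-good* if

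$$q\notin(a^Tq-\delta)C\quad\text{for all }q\in\Gamma_k\text{ with }a^Tq>\delta.$$

This is a $\Sigma^0_1$ property. It implies $a^Tq\le\sigma+\delta$ whenever $q\in\Gamma_k\cap\sigma C$ and $\sigma>0$. Taking for $q$ a vertex of the cube gives $\|a\|_1\le2$. For $0\ne x\in C$, take $q\in\Gamma_k$ within $\delta$ of $x/\|x\|$. Then $q\in(\|x\|^{-1}+\delta)C$, and we obtain

$$a^Tx\le1+4\delta\|x\|\qquad(x\in C).\tag{7}$$

By bounded $\Sigma^0_1$ comprehension, we can list for all $q\in\Gamma_k$ the least positive multiple $\sigma_q$ of $\delta$ with $q\in\sigma_qC$. The rational polytope $Q_k:=\operatorname{conv}\{q/\sigma_q:q\in\Gamma_k\}$ lies in $C$ and contains the unit cube. By minimality of the $\sigma_q$, every rational $a$ with $a^TQ_k\le1$ is $k$-good.

Let $a$ be $k$-good. By (7) and linear programming duality, there is a rational $a'$ with $\|a'-a\|_1\le4\delta$ and $a'^TQ_{k+1}\le1$. So a $(k+1)$-good vector exists within $4\delta$ of $a$, and we can find one by search. Iterating gives a limit $\bar a$, uniformly in $(a,k)$. It satisfies $\|\bar a-a\|_1\le8\delta$ and, by (7), $\bar a^TC\le1$.

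These inequalities define $C$. Indeed, let $z\notin C$. Then $z\notin(1+\eta)C$ for some $\eta>0$. Choose $k$ with $8\delta\|z\|<\eta$. Some rational facet inequality $a^Tx\le1$ of $Q_k$ has $a^Tz>1+\eta$. This $a$ is $k$-good, and $\bar a^Tz>1$. □

Three neighbouring statements have three other strengths. Parts b) and c) below are routine variants of the reversals in [10], included for comparison.

**Theorem 3.2.** *Over RCA₀:*

*a) the statement that, in all dimensions, every nonempty closed convex set has a relative interior point is equivalent to $\mathrm I\Sigma^0_2$;*

*b) the statement that every bounded negatively described set in $\mathbb R^2$, convex or not, has a closed projection to the first axis is equivalent to WKL;*

*c) the statement that the closed convex hull of every bounded sequence in $\mathbb R^2$ has a closed projection to the first axis is equivalent to the Bolzano–Weierstrass theorem.*

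*Proof.* a) Assume $\mathrm I\Sigma^0_2$, so that $\mathrm{NP}(n)$ holds for all $n$. We may suppose $0\in C$. Put $D:=C\cap[-1,1]^n$. For $k\ge1$, the set $D$ contains $k$ independent vectors exactly when, for some rational $k\times n$ matrix $Y$, the following system in the matrix $Z$ is solvable:

$$\text{the }k\text{ columns of }Z\text{ lie in }D,\qquad|(YZ-E)_{ij}|\le1/(2k)\ \text{ for all }i,j.$$

By Lemma 2.2 this condition on $k$ is $\Sigma^0_2$. So $D$ has a maximal independent family $x_1,\dots,x_k$, possibly empty. It spans $C$, and the barycentre of $0,x_1,\dots,x_k$ lies in $\operatorname{ri}C$.

Conversely, take $\varphi$ and $u(j,s)$ from Step 6, and put

$$C:=\{x:\ 0\le x_j\le2^{-u(j,s)}\ \ (1\le j\le n,\ s\in\mathbb N)\}.$$

For $x\in\operatorname{ri}C$, we have $x_j>0$ exactly when $\varphi(j)$ holds. Bounded $\Sigma^0_1$ comprehension gives $S(n)$.

b) Assume WKL. If a vertical segment misses the set, finitely many of the given balls cover it, and these also cover a neighbourhood of it. This proves closedness.

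If WKL fails, remove all the sets $(-1,2^{-k})\times O_k$ from $[0,1]^2$. By (5), the remainder contains $\{2^{-k}\}\times V_k$ for every $k$. It has no point over $0$.

c) The Bolzano–Weierstrass theorem gives closedness in the usual way.

Conversely, let $(\alpha_k)$ be bounded and increasing, and consider the closed convex hull of the points $(2^{-k},\alpha_k)$. If its projection is closed, it contains a point $(0,\xi)$. A convex combination with first coordinate at most $\varepsilon$ gives total weight at most $2^k\varepsilon$ to the indices up to $k$. Hence $\xi\ge\alpha_k$ for all $k$. The second coordinate of each convex combination is at most some $\alpha_k$, so $\xi=\lim\alpha_k$. The monotone convergence theorem follows, and it is equivalent to the Bolzano–Weierstrass theorem [10, III.2.2]. □

## 4 Duality theorems

In [12, §4], closedness theorems are used to obtain strong duality from regularity conditions. We now show that dual attainment is exactly as strong as the closedness theorem. Continuous functions are coded as in [10].

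**Theorem 4.1.** *Over RCA₀, each of the following, asserted in all finite dimensions, is equivalent to $\mathrm{WKL}\vee\mathrm I\Sigma^0_2$, and hence to Theorem 1.1.*

*a) Let $f$ and the components of $g=(g_1,\dots,g_m)$ be continuous convex functions on $\mathbb R^n$, with $g(x_0)<0$ for some $x_0$. If $f(x)\ge v$ whenever $g(x)\le0$, then $f+\lambda^Tg\ge v$ everywhere for some $\lambda\ge0$.*

*b) Every continuous convex function on $\mathbb R^n$ has a subgradient at $0$.*

*c) Let $\pi$ be a continuous sublinear function on $\mathbb R^n$, and let $W$ be a real matrix with $c^T\xi\le\pi(W\xi)$ for all $\xi$. Then some $a$ satisfies $W^Ta=c$ and $a^Tx\le\pi(x)$ for all $x$.*

*d) Every Lipschitz convex function on $[0,1]^n$ attains its infimum.*

*The equivalence in c), the Hahn–Banach theorem, persists if $\pi$ is required to be a norm.*

*Proof.* Assume the disjunction, so that Lemma 2.2 holds in all dimensions. Jensen's inequality for finitely many points follows by $\Pi^0_1$ induction.

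For a), consider the following system in $\lambda$:

$$\lambda\ge0,\qquad\lambda^Tg(q)\ge v-f(q)\quad(q\in\mathbb Q^n\cup\{x_0\}).$$

The inequality at $x_0$ bounds $\lambda$. If a finite subsystem were unsolvable, Lemma 2.1 would give convex weights $\theta_i$ with $\sum\theta_ig(q_i)\le0$ and $\sum\theta_if(q_i)<v$. The point $\sum\theta_iq_i$ would contradict the hypothesis. So Lemma 2.2 gives a solution, and continuity finishes the proof.

For b), use the system $a^Tq\le f(q)-f(0)$, $q\in\mathbb Q^n$. The points $q=\pm e_j$ bound $a$. An unsolvable finite subsystem would give convex weights with $\sum\theta_iq_i=0$ and $\sum\theta_if(q_i)<f(0)$, which is impossible.

For c), use $W^Ta=c$ and $a^Tq\le\pi(q)$, $q\in\mathbb Q^n$, which is bounded in the same way. An unsolvable finite subsystem would give $\theta\ge0$ and $\xi$ with $\sum\theta_iq_i=W\xi$ and $\sum\theta_i\pi(q_i)<c^T\xi$. This contradicts sublinearity and the hypothesis.

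For d), let $L\in\mathbb N$ be a positive Lipschitz constant. The infimum $v$ exists as a limit of minima over grids. For $\varepsilon=4^{-s}$, take a rational grid of mesh $\varepsilon/L$. Compute a subset containing all grid points with $f\le v+2\varepsilon$, and only points with $f\le v+3\varepsilon$. Let $Q_s$ consist of the points of the cube within $\varepsilon/L$ of the convex hull of this subset. Then

$$\{f\le v+\varepsilon\}\subseteq Q_s\subseteq\{f\le v+4\varepsilon\}.$$

So the $Q_s$ are nonempty and decreasing, and a common point minimizes $f$.

For the reversals, take boxes $J_s\subseteq[0,1]^p$ as in Step 5. By Step 6 it is enough to find a common point.

For a) and b), let $\psi_j$ be the step function equal to $r_{sj}$ on $(2^{-s-1},2^{-s}]$ and to $l_{sj}$ on $[-2^{-s},-2^{-s-1})$, extended constantly outside $[-1,1]$. It is nondecreasing, with values in $[0,1]$. Put

$$f(x):=\sum_j\int_0^{x_j}\psi_j.$$

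This function exists as a uniform limit, with known rate, of piecewise linear functions. It is convex and Lipschitz, and

$$f(0)=0,\qquad f(2^{-s}e_j)\le2^{-s}r_{sj},\qquad f(-2^{-s}e_j)\le-2^{-s}l_{sj}.$$

So every subgradient at $0$ lies in all the $J_s$. This settles b). Also $f\ge0$ on the nonnegative orthant. With $g(x)=-x$ and $v=0$, the multiplier in a) is such a subgradient.

For c), use the polytopes $C_k$ of the body (4) to define

$$\pi(\tau,\xi):=\lim_{k\to\infty}\ \max_{(t,x)\in C_k}|\tau(1-t)+\xi^Tx|.$$

The limit has a known rate. It is a norm because $C$ has interior points, and $\pi(\tau,0)=|\tau|$. Extend the functional $(\tau,0)\mapsto\tau$ to a functional $\tau+\bar x^T\xi$ dominated by $\pi$. The inequalities in (4) give, for $s\ge1$,

$$\pi(2^s,e_j)\le2^s+r_{sj},\qquad\pi(2^s,-e_j)\le2^s-l_{sj}.$$

Hence $l_s\le\bar x\le r_s$ for all $s$.

For d), take $f(x):=\sum_s2^{-s}\operatorname{dist}(x,J_s)$. It is convex, Lipschitz and nonnegative, and $f(l_k)\le2^{-k}$. A minimizer therefore lies in every $J_s$. □

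We close with an open problem. Both WKL and $\mathrm I\Sigma^0_2$ give one proof of Theorem 1.1 for all dimensions, while RCA₀ gives a separate proof for each $n$. How fast does the length of the shortest such proof grow with $n$?

**Conclusion.** For sets given by inequalities, Ujvári's closedness theorem is strictly weaker than the Bolzano–Weierstrass theorem. Its exact strength over RCA₀ is that of "weak König's lemma or $\Sigma^0_2$ induction", and Theorem 1.2 gives the corresponding equivalence in each dimension. The basic separation and duality theorems of finite-dimensional convex analysis treated here have the same strength. Without convexity, compactness becomes necessary. For closed convex hulls of sequences, the Bolzano–Weierstrass theorem itself does.

## References

[1] D. R. Belanger, *WKL₀ and induction principles in model theory*, Ann. Pure Appl. Logic 166 (2015), 767–799.

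[2] D. K. Brown and S. G. Simpson, *Which set existence axioms are needed to prove the separable Hahn–Banach theorem?*, Ann. Pure Appl. Logic 31 (1986), 123–144.

[3] H. Friedman, S. G. Simpson and X. Yu, *Periodic points and subsystems of second-order arithmetic*, Ann. Pure Appl. Logic 62 (1993), 51–64.

[4] P. Hájek and P. Pudlák, *Metamathematics of first-order arithmetic*, Springer-Verlag, Berlin, 1993.

[5] A. J. Humphreys and S. G. Simpson, *Separation and weak König's lemma*, J. Symbolic Logic 64 (1999), 268–278.

[6] S. Le Roux and A. Pauly, *Finite choice, convex choice and finding roots*, Log. Methods Comput. Sci. 11 (2015), arXiv:1302.0380.

[7] S. Le Roux and M. Ziegler, *Singular coverings and non-uniform notions of closed set computability*, Math. Log. Q. 54 (2008), 545–560.

[8] G. Metakides and A. Nerode, *The introduction of non-recursive methods into mathematics*, in: The L. E. J. Brouwer Centenary Symposium, North-Holland, Amsterdam, 1982, 319–335.

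[9] R. T. Rockafellar, *Convex analysis*, Princeton University Press, Princeton, 1970.

[10] S. G. Simpson, *Subsystems of second order arithmetic*, 2nd ed., Cambridge University Press, Cambridge, 2009.

[11] S. G. Simpson and K. Yokoyama, *Very weak fragments of weak Kőnig's lemma*, arXiv:2101.00636, 2021.

[12] M. Ujvári, *On a closedness theorem*, Operations Research Report 2005-01, Eötvös Loránd University, Budapest, 2005.
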